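# Optimal Non-Convex Stochastic Optimization Via Upper and Lower Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an average of $n$ functions whose Hessian eigenvalues lie in $[-\ell_2,\ell_1]$, and let those of the average lie in $[-\sigma,L]$. We determine the gradient complexity of finding an $\varepsilon$-approximate stationary point for all values of these four parameters, both offline and online. The lower bounds hold for every randomized algorithm. For small $\varepsilon$ the upper bounds match them up to constants, except for logarithmic factors in one offline regime.

For $L$-smooth, $\sigma$-nonconvex components, the offline complexity is $\Theta(\sqrt{nL\sigma}/\varepsilon^2)$ for every $\sigma\le L$. This improves on Natasha and SPIDER by polynomial factors and answers a question of Zhou and Gu. With gradient variance $\mathcal V$, the online complexity is $\Theta(\min\{\sigma\mathcal V/\varepsilon^4,\sqrt{L\sigma\mathcal V}/\varepsilon^3\}+\sqrt{L\sigma}/\varepsilon^2)$.

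## 1 Introduction

Our subject is the composite problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\psi(x)+f(x):=\psi(x)+\mathbb E_i[f_i(x)]\Big\},\tag{1.1}$$

where $\psi$ is closed, proper and convex, and the $f_i$ are smooth and possibly nonconvex. Starting from $x_0$ with $F(x_0)-\inf F\le\Delta$, we want a point whose gradient mapping has norm at most $\varepsilon$. If $\psi\equiv0$, this means $\|\nabla f(x)\|\le\varepsilon$.

- In the *offline* setting, $i$ is uniform on $[n]$, and the algorithm may query any index.
- In the *online* setting, the algorithm draws independent samples $i$ and may query a drawn sample at any points. We assume $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\mathcal V$ for all $x$.

A query returns $(f_i(x),\nabla f_i(x))$. The *optimal gradient complexity* is the least number of queries with which a randomized algorithm succeeds with probability $1/2$ on every instance in every dimension.

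### 1.1 Four Curvature Parameters

A function is *$(a,b)$-smooth* if its Hessian eigenvalues lie in $[-b,a]$ (see Definition 2.1). Following Allen-Zhu [1], we assume that

$$\text{each }f_i\text{ is }(\ell_1,\ell_2)\text{-smooth},\qquad f\text{ is }(L,\sigma)\text{-smooth}.$$

All four parameters are positive, and without loss of generality $L\le\ell_1$ and $\sigma\le\ell_2$. Unlike [1], we allow $\sigma>\ell_1$.

### 1.2 Motivations and Remarks

- Both imbalances occur. A convex loss with a mild nonconvex penalty has $\ell_2\ll\ell_1$. Shift-and-invert eigenvector computation has $\ell_1\ll\ell_2$.
- It was observed in [1] that the fastest known method changes at the threshold $\sigma=\sqrt{\ell_1\ell_2/n}$. That was a comparison of two upper bounds. We ask whether the problem itself has this threshold, and what the true rate is on each side.

### 1.3 Known Results

The following offline bounds are coefficients of $\Delta/\varepsilon^2$.

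- repeatSVRG [1, 6, 9] gives $\widetilde O\big(n\sigma+\sqrt{n(\ell_1+\ell_2)\sigma}+n^{3/4}(\ell_1\ell_2\sigma^2)^{1/4}\big)$. See also [16] for $\ell_2=\sigma$.
- Natasha [1] gives $O\big(n^{2/3}(\ell_1\ell_2\sigma)^{1/3}\big)$ for $\sqrt{\ell_1\ell_2/n}\le\sigma\le\ell_1$.
- SPIDER, SpiderBoost and PAGE [12, 22, 17] give $O(\sqrt n\max\{\ell_1,\ell_2\})$.
- Peng, Tang and Jia [21] prove $\Omega(\sqrt nL)$ when all four parameters are equal.
- For $(\ell_1,\ell_2)=(L,\sigma)$, Zhou and Gu [24] prove $\Omega(\min\{\sqrt{nL\sigma},L\})$ for linear-span algorithms. Their Remark 4.8 leaves the range $\sigma\ge L/n$ open.

Condat and Richtárik [11] analyze PAGE in this last setting. Their rate improves as $\sigma$ decreases, but their initial potential grows. In terms of $\Delta$, they obtain $O(\sqrt nL)$.

Online, with $\ell_1=\mathcal V=\Delta=1\ge\ell_2$, the known bounds include $O(\varepsilon^{-3})$ [12], $\widetilde O(\varepsilon^{-3}+\sigma^{1/3}\varepsilon^{-10/3})$ [4] and $\widetilde O(\varepsilon^{-2}+\sigma\varepsilon^{-4})$ [5]. The lower bounds of Arjevani et al. [7] do not distinguish upper from lower smoothness.

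### 1.4 Our New Results

For $N\ge1$, define the *effective smoothness* and the *effective nonconvexity*

$$\lambda_N:=\min\Big\{L,\ \frac{\ell_1}{N}+\sqrt{\frac{\ell_1\ell_2}{N}}\Big\},\qquad \mu_N:=\min\{\sigma,\lambda_N\}.$$

For $\varepsilon^2\le c\mu_n\Delta$, we show that the optimal offline complexity is

$$\widetilde\Theta\Big(\frac{n\sqrt{\lambda_n\mu_n}\,\Delta}{\varepsilon^2}\Big).\tag{offline}$$

The lower bound loses no logarithm. Apart from an additive term independent of $\varepsilon$, neither does the upper bound when $\sigma\ge\lambda_n$, or $\ell_2=\sigma$, or $\ell_2\ge\ell_1$, or $\lambda_n=L$. For $L=\ell_1$, the coefficient of $\Delta/\varepsilon^2$ is as follows.

| Components | Order of $\lambda_n$ | $\sigma\le\lambda_n$ | $\sigma>\lambda_n$ |
|---|---|---|---|
| $\ell_2\le\ell_1/n$ | $\ell_1/n$ | $\sqrt{n\ell_1\sigma}$ | does not occur |
| $\ell_1/n\le\ell_2\le n\ell_1$ | $\sqrt{\ell_1\ell_2/n}$ | $n^{3/4}(\ell_1\ell_2\sigma^2)^{1/4}$ | $\sqrt{n\ell_1\ell_2}$ |
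| $\ell_2\ge n\ell_1$ | $\ell_1$ | $n\sqrt{\ell_1\sigma}$ | $n\ell_1$ |

Thus the threshold of [1] is intrinsic. In the middle row, repeatSVRG is optimal below it up to logarithms. Above it, the complexity stops depending on $\sigma$, and we improve on Natasha by the factor $(\sigma/\lambda_n)^{1/3}$. For $(\ell_1,\ell_2)=(L,\sigma)$ with $\sigma\le L$, the table collapses to the single rate $\sqrt{nL\sigma}$, which settles the question of [24].

### 1.5 Our Extensions

**Online Setting.** Let $m:=\lceil\mathcal V/\varepsilon^2\rceil$. For $\varepsilon^2\le c\mu_m\Delta$, the optimal online complexity is

$$\Theta\Big(\frac{(m\mu_m+\sqrt{L\mu_m})\,\Delta}{\varepsilon^2}\Big),\tag{online}$$

up to an additive $\widetilde O(m)$ in the upper bound. For example, take $(1,\varepsilon)$-smooth samples and $\mathcal V=\Delta=1$. Every online bound in Section 1.3 then gives $\varepsilon^{-3}$, whereas the optimal complexity is $\Theta(\varepsilon^{-5/2})$.

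**Convex Sums of Nonconvex Functions.** The factor $n^{3/4}(\ell_1\ell_2)^{1/4}$ in accelerated SVRG and Katyusha X is also optimal (Remark 7.6).

### 1.6 Our Techniques

**Upper Bound.** We use the recursive estimator of [20, 12, 17] with batch size $\sqrt{n\ell_2/\ell_1}$ in place of $\sqrt n$. Its variance is paid for in two different ways.

- If $\ell_2\le\ell_1$, large variance comes from positive curvature, which shortens later steps. The variance then telescopes against the step length. This idea is from [20] for convex components and [11] for weakly convex ones. We extend it to proximal and online steps, and remove the large initial potential by lengthening the epochs gradually.
- If $\ell_2>\ell_1$, large variance comes from negative curvature, which decreases the objective further. We keep this extra decrease and charge the variance to it.

**Lower Bounds.** We put a *lock* on each link of the hard chain of Carmon et al. [10]. A lock is a smoothed maximum of the link and a quadratic penalty. It conceals the link until half of the $n$ pieces of a key are known, and it preserves convexity. Each component holds one piece, through a $2\times2$ quadratic form whose two curvatures can be traded against each other. This trade produces the product $\ell_1\ell_2$. These components have unbounded gradient variance, so the online bound uses a second construction.

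## 2 Preliminaries

Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $t_+=\max\{t,0\}$ and $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$.

**Definition 2.1.** *A differentiable $g$ is $(a,b)$-smooth if $-\frac b2\|y-x\|^2\le D_g(y,x)\le\frac a2\|y-x\|^2$ for all $x,y$.*

When $\nabla g$ is locally Lipschitz, it suffices to bound the Hessian almost everywhere.

**Definition 2.2.** *The gradient mapping is $\mathcal G_\eta(x)=\frac1\eta\big(x-\mathrm{prox}_{\eta\psi}(x-\eta\nabla f(x))\big)$. We call $x$ an $\varepsilon$-approximate stationary point if $\|\mathcal G_{1/L}(x)\|\le\varepsilon$.*

The proximal map is nonexpansive, and $\|\mathcal G_\eta(x)\|$ is nonincreasing in $\eta$ [8]. So it is enough to bound $\mathcal G_\eta$ for some $\eta\le1/L$. We state upper bounds in expectation. Markov's inequality converts them to a fixed budget and success probability $1/2$ at a constant cost.

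**Fact 2.3.** *Let $g$ be $(\ell_1,\ell_2)$-smooth, $d=y-x$ and $\delta=\nabla g(y)-\nabla g(x)$. Then*

- (a) $\|\delta\|^2\le(\ell_1-\ell_2)\langle\delta,d\rangle+\ell_1\ell_2\|d\|^2$;
- (b) *if $\ell_1\le\ell_2$, then* $\|\delta\|^2\le8\ell_2\big(\ell_1\|d\|^2-D_g(y,x)\big)$.

*Proof.* Both $g+\frac{\ell_2}2\|\cdot\|^2$ and $\frac{\ell_1}2\|\cdot\|^2-g$ are convex with $(\ell_1+\ell_2)$-Lipschitz gradients. Cocoercivity of the first expands to (a). The second gives $\|\ell_1d-\delta\|^2\le2(\ell_1+\ell_2)\big(\frac{\ell_1}2\|d\|^2-D_g(y,x)\big)$. Part (b) now follows from $\|\delta\|^2\le2\|\ell_1d-\delta\|^2+2\ell_1^2\|d\|^2$. □

### 2.1 Convex Solvers

**Theorem 2.4** (known). *Let $P=\psi+h$ have minimum $P^*$. Suppose $h=\mathbb E_ih_i$ is $\sigma$-strongly convex and $L$-smooth, and each $h_i$ is $(\ell_1,\ell_2)$-smooth with $\ell_1,\ell_2\ge\sigma$. From any $x$, one can find $y$ with $\mathbb E[P(y)-P^*]\le\frac18(P(x)-P^*)$ using*

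- (a) $\widetilde O\big(n+(\sqrt{n(\ell_1+\ell_2)}+n^{3/4}(\ell_1\ell_2)^{1/4})/\sqrt\sigma\big)$ *queries [1, Theorem 2.3], with no logarithms if $\ell_2\ge\ell_1$ [3];*
- (b) $O(n+\sqrt{n\ell_1/\sigma})$ *queries, if every $h_i$ is $\sigma$-strongly convex [2];*
- (c) $O(n\sqrt{L/\sigma})$ *queries [19].*

*In the online setting, $N$ queries give [14]*

$$\mathbb E[P(y)-P^*]\le C\Big(\frac{L\,(P(x)-P^*)}{\sigma N^2}+\frac{\mathcal V}{\sigma N}\Big).\tag{2.1}$$

## 3 Our Algorithm

Set $N=n$ offline and $N=160m$ online. A *fresh estimate* of $\nabla f(x)$ is the exact gradient offline, and an average of $N$ new samples online. It is unbiased, with variance at most $s^2:=\varepsilon^2/160$.

If $\lambda_N=L$, we run proximal gradient descent with step $1/(2L)$ and a fresh estimate at each step. Otherwise $\ell_2<N\ell_1$, and we run the following version of proximal PAGE.

> **Algorithm 1**
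>
> 1. Set $\eta=\frac1{32\ell_1}$, $B=\lceil\sqrt{N\ell_2/\ell_1}\rceil$ and $t_{\max}=\lceil1280\,\ell_1\Delta/\varepsilon^2\rceil$.
> 2. Let $v_0$ be a fresh estimate at $x_0$.
> 3. For $t=0,\dots,t_{\max}-1$:
>    - set $x_{t+1}=\mathrm{prox}_{\eta\psi}(x_t-\eta v_t)$ and $M_t=\min\{N/B,\ 1+t/8\}$;
>    - with probability $1/M_t$, let $v_{t+1}$ be a fresh estimate at $x_{t+1}$;
>    - otherwise draw $B$ independent indices and set $v_{t+1}=v_t+\frac1B\sum_i\big(\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big)$.
> 4. Return a uniformly random point among $x_0,\dots,x_{t_{\max}-1}$.

The algorithm does not use $\sigma$.

## 4 Upper Bound: Analysis for One Iteration

Dividing $F$ by $\ell_1$, we assume in this section that $\ell_1=1$ and $\eta=1/32$. The choice of $B$ gives $M_t\ge1$ and

$$\ell_2M_t/B\le1.\tag{4.1}$$

**Notations.** The symbol $\mathbb E_t$ conditions on the history up to $(x_t,v_t)$.

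- Let $g_t=(x_t-x_{t+1})/\eta$ and $e_t=v_t-\nabla f(x_t)$.
- Let $D_t=D_f(x_{t+1},x_t)$, so $D_t\le\frac12\eta^2\|g_t\|^2$.
- Let $\bar\delta_t=\nabla f(x_{t+1})-\nabla f(x_t)$ and $W_t=\mathbb E_i\|\nabla f_i(x_{t+1})-\nabla f_i(x_t)\|^2$.
- Let $Z_t=\|e_t\|^2+\frac\eta B\|g_t\|^2$ if $\ell_2\le1$, and $Z_t=\|e_t\|^2$ otherwise.

### 4.1 Variance Upper Bound

**Lemma 4.1.** $\ M_t\,\mathbb E_t[Z_{t+1}]\le(M_t-\frac12)Z_t+4\eta\|g_t\|^2+16(\eta^2\|g_t\|^2-D_t)+2s^2.$

*Proof.* The expected value of $\|e_{t+1}\|^2$ is at most $s^2$ after a fresh estimate, and at most $\|e_t\|^2+W_t/B$ after a recursive update. Note that $\eta^2\|g_t\|^2-D_t\ge0$.

If $\ell_2>1$, Fact 2.3(b) and (4.1) give $M_tW_t/B\le8(\eta^2\|g_t\|^2-D_t)$, and the claim follows.

Now let $\ell_2\le1$. Nonexpansiveness of the proximal map gives

$$\|g_{t+1}\|\le\|g_t+v_{t+1}-v_t\|.\tag{4.2}$$

Fact 2.3(a), together with $-\langle\delta,d\rangle\le\|d\|^2$, gives

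$$W_t\le-\eta\langle\bar\delta_t,g_t\rangle+2\ell_2\eta^2\|g_t\|^2.\tag{4.3}$$

Conditional on a recursive update,

$$\mathbb E\|g_{t+1}\|^2\overset{①}\le\|g_t\|^2+2\langle\bar\delta_t,g_t\rangle+W_t\overset{②}\le(1+4\ell_2\eta)\|g_t\|^2-W_t/\eta .$$

Here ① is (4.2), and ② uses (4.3) and $\eta\le1$. The two occurrences of $W_t$ cancel in $Z_{t+1}$. By (4.1), this leaves $\mathbb E Z_{t+1}\le Z_t+4\eta^2\|g_t\|^2/M_t$.

Conditional on a fresh estimate, $v_{t+1}-v_t=\bar\delta_t-e_t+e_{t+1}$, where $\|\bar\delta_t\|\le\eta\|g_t\|$ and $e_{t+1}$ has mean zero. So (4.2) gives $\mathbb E\|g_{t+1}\|^2\le3\|g_t\|^2+2\|e_t\|^2+s^2$. Hence $\mathbb EZ_{t+1}\le\frac12Z_t+3\eta\|g_t\|^2+2s^2$.

Average the two cases with weights $1-1/M_t$ and $1/M_t$. □

### 4.2 Potential Decrease

Let $\Psi_t=F(x_t)-\inf F+2\eta M_{t-1}Z_t$, where $M_{-1}=1$.

**Lemma 4.2.** *We have $\mathbb E_t[\Psi_{t+1}]\le\Psi_t-\frac\eta{10}\|\mathcal G_\eta(x_t)\|^2+4\eta s^2$ and $\mathbb E[\Psi_0]\le2\Delta+4\eta s^2$.*

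*Proof.* Since $g_t-v_t\in\partial\psi(x_{t+1})$,

$$F(x_{t+1})-F(x_t)\le\eta\langle e_t,g_t\rangle-\eta\|g_t\|^2+D_t\le\tfrac\eta2\|e_t\|^2-\tfrac\eta2\|g_t\|^2+D_t.\tag{4.4}$$

Add $2\eta$ times Lemma 4.1. As $32\eta=1$, the term $D_t$ cancels, and

$$\mathbb E_t[\Psi_{t+1}]-\Psi_t\overset{①}\le\tfrac\eta2\|e_t\|^2-\tfrac{3\eta}4Z_t-\big(\tfrac\eta2-9\eta^2\big)\|g_t\|^2+4\eta s^2\overset{②}\le-\tfrac\eta5\big(\|e_t\|^2+\|g_t\|^2\big)+4\eta s^2.$$

Here ① uses $M_t-M_{t-1}\le1/8$, and ② uses $Z_t\ge\|e_t\|^2$. The first claim follows from $\|\mathcal G_\eta(x_t)\|\le\|g_t\|+\|e_t\|$.

At $t=0$, inequality (4.4) gives $\eta\|g_0\|^2\le3\Delta+2\eta\|e_0\|^2$. Substituting this in $\Psi_0$ proves the second claim. □

## 5 Upper Bound: Final Theorems

> **Theorem 1.** *The method of Section 3 returns $x$ with $\mathbb E\|\mathcal G_{1/L}(x)\|^2\le\varepsilon^2$. Its expected number of queries and proximal steps is*
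> $$O\Big(n\log(2n)+\frac{n\lambda_n\Delta}{\varepsilon^2}\Big)\ \text{offline},\qquad O\Big(m\log(2m)+\frac{m\lambda_m\Delta}{\varepsilon^2}\Big)\ \text{online}.$$

*Proof.* Suppose $\lambda_N<L$. Summing Lemma 4.2 and undoing the normalization gives

$$\mathbb E\|\mathcal G_\eta(x)\|^2\le640\,\ell_1\Delta/t_{\max}+80s^2\le\varepsilon^2 .$$

The expected number of queries is at most $N+\sum_t(2B+N/M_t)=O(N\log(2N)+Bt_{\max})$. Moreover $B\le N$ and $B\ell_1\le\ell_1+\sqrt{N\ell_1\ell_2}=N\lambda_N$.

Suppose $\lambda_N=L$. Then (4.4) holds with $\eta=1/(2L)$ and $D_t\le\frac\eta4\|g_t\|^2$. After $k$ steps, a random iterate has $\mathbb E\|\mathcal G_\eta\|^2\le16L\Delta/k+6s^2$. The cost is therefore $O(N+NL\Delta/\varepsilon^2)$.

In the online case, $N\lambda_N\le160m\lambda_m$ finishes the proof. □

Theorem 1 gives the claimed upper bounds whenever $\mu=\lambda$. The remaining range follows from known solvers, by a reduction proved in Appendix B.

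> **Theorem 2.** *Let $\sigma\le L$ and $\varepsilon^2\le\sigma\Delta$, and put $J=\lceil\log_2(2L/\sigma)\rceil$. One can achieve $\mathbb E\|\mathcal G_{1/L}(x)\|^2\le\varepsilon^2$*
>
> - *online, with $O\big((m\sigma+\sqrt{L\sigma})\Delta/\varepsilon^2+mJ^3\big)$ queries;*
> - *offline, when $\sigma\le\lambda_n$, with $\widetilde O\big(n\sqrt{\lambda_n\sigma}\,\Delta/\varepsilon^2+nJ\sqrt{\lambda_n/\sigma}\big)$ queries. No logarithms are hidden if $\ell_2=\sigma$, $\ell_2\ge\ell_1$ or $\lambda_n=L$.*

## 6 A Sufficient Hardness Criterion

Fix a $C^\infty$ function $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'>0$ on $(0,1)$. For $r>0$ and $\nu\in(0,1]$, define the logarithmic cutoff

$$\chi_{r,\nu}(v)=S\big(\nu\log(\|v\|/r)\big).$$

It is $0$ for $\|v\|\le r$ and $1$ for $\|v\|\ge re^{1/\nu}$. Its gradient and Hessian have norms at most $C\nu/\|v\|$ and $C\nu/\|v\|^2$. The product rule gives the following.

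**Fact 6.1.** *If $|g(v)|\le M\|v\|^2$ and $\|\nabla g(v)\|\le M\|v\|$ for $\|v\|\ge r$, then $\|\nabla^2(\chi_{r,\nu}g)-\chi_{r,\nu}\nabla^2g\|\le C\nu M$ almost everywhere.*

Our instances live on a product of copies of $\mathbb R^D$, called *blocks*. Each block contains a fixed number of labelled orthonormal *hidden vectors*. Their inner products with $x$ are the *hidden coordinates*. A *template* gives formulas for $f_1,\dots,f_n$ in terms of the hidden coordinates and the block norms. The formulas do not depend on $D$ or on the choice of hidden vectors.

**Definition 6.2.** *A template is $(Q,\gamma)$-hard if there are $\tau,M>0$ and sets of "discovered" coordinates $A_0\subseteq\dots\subseteq A_Q$, with $A_t$ determined by the queried indices $i_1,\dots,i_t$, such that the following hold for every index sequence. Let $\Omega_t$ be the open set where all hidden coordinates outside $A_t$ have magnitude less than $\tau$.*

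- (H1) *On $\Omega_{t-1}$, the formula for $f_{i_t}$ keeps its value when the hidden coordinates outside $A_t$ are replaced by $0$ and the block norms are kept.*
- (H2) *$\|\nabla f\|\ge\gamma$ on $\Omega_Q$.*
- (H3) *$f(x)\ge0$ and $\langle\nabla f(x),x\rangle\ge-M$ for all $x$.*

The next lemma is a version of the random rotation argument of [23, 10].

**Lemma 6.3.** *Take a $(Q,\gamma)$-hard template whose smoothness parameters do not depend on $D$, the upper ones being at least $1$ and the lower ones positive. For all $\kappa,\varepsilon>0$ there is a random instance with $\psi\equiv0$ and $x_0=0$ such that:*

- *its four smoothness parameters are at most $3\kappa$ times those of the template;*
- *its initial gap is at most $64\varepsilon^2f(0)/(\kappa\gamma^2)$;*
- *every randomized algorithm making $Q$ queries succeeds with probability at most $1/4$.*

*If the template satisfies $\|\nabla f_i-\nabla f\|\le v$ everywhere, with $v>0$, the instance has variance at most $(16\varepsilon v/\gamma)^2$.*

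*Proof.* **Far queries.** Put $R=\max\{1,\gamma,4M/\gamma\}$ and

$$\hat f_i(x)=\big(1-\chi_{2R,\nu}(x)\big)f_i(x)+\tfrac12(\|x\|-R)_+^2 .$$

For $\|x\|\ge1$, we have $|f_i|\le M'\|x\|^2$ and $\|\nabla f_i\|\le M'\|x\|$, with $M'$ independent of $D$. By Fact 6.1, a small enough $\nu$ increases each smoothness parameter by a factor of at most $3$. Since $|f_i-f|$ grows at most linearly when $v$ is finite, a small $\nu$ also increases $v$ by a factor of at most $2$. Also $\hat f\ge0$ and $\hat f(0)=f(0)$. Outside radius $R'=2Re^{1/\nu}$, the $\hat f_i$ do not involve the hidden vectors.

We have $\|\nabla\hat f(x)\|\ge\gamma/4$ in each of three cases.

- If $\|x\|\le R+\gamma/2$ and $x\in\Omega_Q$, this follows from (H2).
- If $R+\gamma/2\le\|x\|\le2R$, the radial derivative is at least $\gamma/2-M/R\ge\gamma/4$.
- If $\|x\|\ge2R$, the radial derivative is at least $(\frac12-C\nu M')\|x\|-M/R\ge\gamma/4$ for small $\nu$.

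**Rotation.** Choose the hidden vectors as independent uniformly random orthonormal frames in the blocks. Consider an idealized run in which query $t$ is answered from the formula for $\hat f_{i_t}$ with the coordinates outside $A_t$ replaced by $0$. Treat the output as query $Q+1$.

In this run, query $t$ depends only on the algorithm's coins and the vectors in $A_{t-1}$. Given these, each remaining hidden vector $u$ is uniform on the unit sphere of a subspace of dimension at least $D-n_{\rm hid}$, where $n_{\rm hid}$ counts all hidden vectors. For a query with $\|x\|\le R'$, Chebyshev's inequality gives

$$\Pr\big[|\langle u,x\rangle|\ge\tau\big]\le\frac{R'^2}{\tau^2(D-n_{\rm hid})}.$$

Take $D$ large. Then with probability at least $3/4$, every query $t\le Q+1$ lies in $\Omega_{t-1}$ or outside radius $R'$. On this event the idealized and real runs coincide, by (H1) and the openness of $\Omega_{t-1}$. So the real output has gradient norm at least $\gamma/4$.

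**Scaling.** Use the functions $x\mapsto\kappa r^2\hat f_i(x/r)$ with $r=8\varepsilon/(\kappa\gamma)$. The output then has gradient norm at least $2\varepsilon$. □

## 7 Offline Lower Bound

### 7.1 The Base Chain

For $\alpha\in(0,1]$ and $y\in\mathbb R^{T+1}$, let

$$h(y)=\frac{\sqrt\alpha}2(y_1-1)^2+\frac12\sum_{j=1}^T(y_{j+1}-y_j)^2+\alpha\sum_{j=1}^T\Upsilon(y_j),\qquad\Upsilon(t)=120\int_1^t\frac{u^2(u-1)}{1+u^2}\,du .$$

**Fact 7.1** ([10, Part II]; see also [24, Proposition 3.11]). *We have $\Upsilon\ge0$, $\Upsilon(0)\le10$, $\Upsilon'(0)=0$ and $|\Upsilon''|\le360$. If $y_T=y_{T+1}=0$, then $\|\nabla h(y)\|\ge\alpha^{3/4}/4$.*

Let $\theta=c\alpha^{3/4}/\sqrt T$ and $[t]=\operatorname{sign}(t)(|t|-\theta)_+$. Define $h_\theta$ by replacing $(y_{j+1}-y_j)^2$ with $p_j:=[y_{j+1}-y_j]^2$, and $\Upsilon(y_j)$ with $\Upsilon([y_j])$. Then $h_\theta$ is $(C,C\alpha)$-smooth and $\|\nabla h_\theta-\nabla h\|\le C\theta\sqrt T$. For small $c$ we get

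$$|y_T|,|y_{T+1}|\le\theta\quad\Longrightarrow\quad\|\nabla h_\theta(y)\|\ge\alpha^{3/4}/8.\tag{7.1}$$

### 7.2 Analysis for One Lock

Fix $b_1,b_2\ge1$ with $b_1b_2=n$, and set

$$a=1+\frac{b_1-b_2}{2n}\in[\tfrac12,\tfrac32],\qquad\nu=\min\{\alpha,1/n\},\qquad\bar r=\frac\theta{2\sqrt n},\qquad\tau=\tfrac12\bar re^{-1/\nu}.$$

Let $\chi=\chi_{2\tau,\nu}$ on $\mathbb R^2$, so $\chi=1$ outside radius $\bar r$. Define

$$k(s,t)=\big(1-\chi(s,t)\big)t^2+\chi(s,t)\,a(t-s)^2 .$$

Take a scalar $y$ and a block $z$ with hidden coordinates $t_1,\dots,t_n$. Let $z_\perp$ be the part of $z$ orthogonal to its hidden vectors. With $s=y/\sqrt n$, define the *key penalty* $K$ and its *pieces* $K^{(i)}$ by

$$K^{(i)}(y,z)=\|z\|^2+n\big(k(s,t_i)-t_i^2\big),\qquad K(y,z)=\frac1n\sum_iK^{(i)}=\|z_\perp\|^2+\sum_ik(s,t_i).$$

Apart from the cutoff, $K$ vanishes exactly when $z_\perp=0$ and every $t_i$ equals $y/\sqrt n$.

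**Lemma 7.2.** *The function $K$ is nonnegative and $(C,C\alpha)$-smooth, and each $K^{(i)}$ is $(Cb_1,Cb_2)$-smooth. Moreover $K\le\|\nabla_zK\|^2+C\theta^2$ and $\langle\nabla K,(y,z)\rangle\ge-C\theta^2$.*

*Proof.* By Fact 6.1, $\nabla^2k$ is within $C\nu$ of a convex combination of two positive semidefinite matrices of norm at most $6$. Sum over $i$, noting that $\sum_i(s^2+t_i^2)=y^2+\sum_it_i^2$. This gives the smoothness of $K$.

Next, $K^{(i)}-\|z\|^2$ is $\chi$ times the quadratic form

$$n\big(a(t_i-s)^2-t_i^2\big)=\tfrac{b_1-b_2}2\,t_i^2-2a\sqrt{b_1b_2}\,yt_i+ay^2 .$$

Young's inequality bounds the cross term in two ways:

$$2a\sqrt{b_1b_2}\,|yt_i|\le\tfrac{b_1}2t_i^2+2a^2b_2y^2,\qquad2a\sqrt{b_1b_2}\,|yt_i|\le\tfrac{b_2}2t_i^2+2a^2b_1y^2 .$$

Hence the form lies between $-5b_2(y^2+t_i^2)$ and $6b_1(y^2+t_i^2)$. The cutoff adds a Hessian error of at most $Cn\nu\le C$.

Finally, if $\|(s,t_i)\|\ge\bar r$, then $k\le(\partial_tk)^2$ and $\langle\nabla k,(s,t_i)\rangle=2k\ge0$. Otherwise $k$ and $|\langle\nabla k,(s,t_i)\rangle|$ are at most $C\bar r^2$. Sum over $i$ and use $n\bar r^2\le\theta^2$. □

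For $p,q\ge0$, define the smoothed maximum

$$\Lambda(p,q)=16q+\frac{(p-4q)_+^3}{(p+q)^2},\qquad\Lambda(0,0)=0 .$$

The lock is open when $q=0$, where $\Lambda=p$. It is closed when $p\le4q$, where $\Lambda=16q$ does not depend on $p$.

**Lemma 7.3.** *Let $p=[y'-y]^2$ and $K=K(y,z)$. As a function of $(y,y',z)$, the lock $\Lambda(p,K)$ is $(C,C\alpha)$-smooth, and*

$$\|\nabla(\Lambda(p,K)-p)\|\le C\sqrt K,\qquad\|\nabla_z\Lambda(p,K)\|\ge2\|\nabla_zK\| .$$

*Proof.* Write $\Lambda=16q+(p+q)\,\omega(u)$ with $u=p/(p+q)$ and $\omega(u)=(5u-4)_+^3$. The second term is a perspective of a convex $C^2$ function, so $0\preceq\nabla^2\Lambda\preceq\frac C{p+q}I$. Differentiating gives

$$\partial_p\Lambda=\omega+(1-u)\omega'\in[0,1],\qquad1-\partial_p\Lambda\le\frac{Cq}{p+q},\qquad\partial_q\Lambda=16+\omega-u\omega'\in[2,16].$$

Since $p$ and $K$ are nonnegative and smooth, $\|\nabla p\|^2\le Cp$ and $\|\nabla K\|^2\le CK$. The two gradient bounds follow from the chain rule.

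Where $p+K>0$, the Hessian of the lock is almost everywhere

$$\partial_p\Lambda\,\nabla^2p+\partial_q\Lambda\,\nabla^2K+(\nabla p,\nabla K)\,\nabla^2\Lambda\,(\nabla p,\nabla K)^\top .$$

The first and last terms are positive semidefinite with norm at most $C$. The middle term lies between $-C\alpha I$ and $CI$. The gradient has norm at most $C\sqrt{p+K}$, so it is continuous and vanishes on $\{p=K=0\}$. It is therefore globally Lipschitz, with zero derivative almost everywhere on that set. □

### 7.3 Analysis for the Whole Chain

Use one block with hidden coordinates $y_1,\dots,y_{T+1}$, and blocks $z_1,\dots,z_T$ with hidden coordinates $t_{j,i}$. Write $K_j=K(y_j,z_j)$ and $K_j^{(i)}=K^{(i)}(y_j,z_j)$. Define

$$f=\frac{\sqrt\alpha}2(y_1-1)^2+\frac12\sum_{j=1}^T\Lambda(p_j,K_j)+\alpha\sum_{j=1}^T\Upsilon([y_j]),\qquad f_i=f+8\sum_{j=1}^T\big(K_j^{(i)}-K_j\big).$$

The $f_i$ average to $f$.

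**Lemma 7.4.** *For $T\ge3$, this template is $(\lfloor n(T-1)/2\rfloor,\ c\alpha^{3/4})$-hard. Its average is $(C,C\alpha)$-smooth, its components are $(Cb_1,Cb_2)$-smooth, and $f(0)\le\sqrt\alpha+10\alpha T$.*

*Proof.* Each variable occurs in at most two locks, so smoothness follows from Lemmas 7.2 and 7.3. The bound on $f(0)$ follows from Fact 7.1. For (H3), use $\langle\nabla p_j,x\rangle\ge0$, the last bound of Lemma 7.2, and $t\,\Upsilon'([t])\ge-C$.

For (H1), maintain a frontier $J$ and a set $I\subseteq[n]$ with $|I|\le n/2$, starting from $J=1$ and $I=\emptyset$. The discovered coordinates are $y_1,\dots,y_J$, all $t_{j,i}$ with $j<J$, and the $t_{J,i}$ with $i\in I$. A query to $i$ adds $i$ to $I$. If this makes $|I|>n/2$, we increase $J$ and empty $I$.

Suppose all undiscovered coordinates have magnitude less than $\tau$. We claim that every lock $j\ge J$ is closed. For $j>J$ this holds because $p_j=0$. If $p_J>0$, then $|y_J|>\theta-\tau\ge\sqrt n\,\bar r$, so $\chi=1$ in every term of $K_J$. Therefore

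$$K_J\ge a\sum_{i\notin I}\Big(t_{J,i}-\frac{y_J}{\sqrt n}\Big)^2\overset{①}\ge\frac14\big(|y_J|-\sqrt n\,\tau\big)^2\overset{②}\ge\frac{p_J}4 .$$

Here ① uses $a\ge1/2$ and $|I|\le n/2$, and ② uses $|y_{J+1}|<\tau$ and $\theta\ge\tau+\sqrt n\,\tau$.

So for $j\ge J$, the $j$-th lock and the $j$-th correction in $f_i$ add up to $8K_j^{(i)}$. For $j>J$ this equals $8\|z_j\|^2$, and $\Upsilon([y_j])$ is constant. The only undiscovered coordinate that can occur in $f_i$ is thus $t_{J,i}$. This proves (H1).

For (H2), each increase of $J$ takes more than $n/2$ queries, so $J\le T-1$ at the end. Hence (7.1) applies, and

$$\frac{\alpha^{3/4}}8\le\|\nabla h_\theta\|\overset{①}\le\|\nabla f\|+C\Big(\sum_jK_j\Big)^{1/2}\overset{②}\le C\|\nabla f\|+C\theta\sqrt T .$$

Here ① is the first gradient bound of Lemma 7.3. Inequality ② uses $K_j\le\|\nabla_{z_j}K_j\|^2+C\theta^2$ and $\|\nabla_{z_j}K_j\|\le\|\nabla_{z_j}f\|$. A small enough constant in $\theta$ gives $\|\nabla f\|\ge c\alpha^{3/4}$. □

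For nearly convex components, we use the direct sum construction of [24] with $h_\theta$ in place of $h$.

**Lemma 7.5.** *For $T\ge3$, there is an $(\lfloor n(T-1)/2\rfloor,\ c\sqrt n\,\alpha^{3/4})$-hard template with a $(C,C\alpha)$-smooth average, $(Cn,C\alpha)$-smooth components, and $f(0)\le n(\sqrt\alpha+10\alpha T)$.*

*Proof.* Take hidden coordinates $y^1,\dots,y^n\in\mathbb R^{T+1}$. Write $h_\theta=h^{\rm cvx}+h^\Upsilon$, where $h^\Upsilon$ collects the $\Upsilon$ terms. Put $f_i=nh^{\rm cvx}(y^i)+\sum_kh^\Upsilon(y^k)$, so $f=\sum_ih_\theta(y^i)$. The smoothness bounds, the bound on $f(0)$, and (H3) are immediate.

Take $\tau=\theta/2$. Initially every $y^i_1$ is discovered, and a query to $i$ discovers the next coordinate of $y^i$. This gives (H1). At the end, at least $n/2$ chains have received at most $T-2$ queries, and (7.1) applies to each of them. This gives (H2). □

### 7.4 Final Theorem

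> **Theorem 3.** *If $\varepsilon^2\le c\mu_n\Delta$, the optimal offline gradient complexity is $\Omega\big(n\sqrt{\lambda_n\mu_n}\,\Delta/\varepsilon^2\big)$, even for $\psi\equiv0$.*

*Proof.* Write $\lambda=\lambda_n$, $\mu=\mu_n$ and $\alpha=\mu/\lambda$.

- If $\ell_2\ge\ell_1/n$, then $\lambda\le2\sqrt{\ell_1\ell_2/n}\le2\ell_2$ and $\lambda\le\ell_1$. So there are $b_k\in[1,2\ell_k/\lambda]$ with $b_1b_2=n$. Use Lemma 7.4.
- If $\ell_2<\ell_1/n$, then $n\lambda\le2\ell_1$ and $\alpha\lambda\le\sigma\le\ell_2$. Use Lemma 7.5.

In both cases, Lemma 6.3 with $\kappa=\lambda/C$ gives an instance with the required four parameters. Its initial gap is at most

$$\frac{C\varepsilon^2(\sqrt\alpha+\alpha T)}{\lambda\alpha^{3/2}}=\frac{C\varepsilon^2}\mu+\frac{CT\varepsilon^2}{\sqrt{\lambda\mu}} .$$

This is at most $\Delta$ for some $T=\Theta(\sqrt{\lambda\mu}\,\Delta/\varepsilon^2)$ with $T\ge3$. The instance requires $\Omega(nT)$ queries. □

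*Remark* 7.6. Suppose $\sigma\le\min\{\ell_2,\lambda_n/9\}$, and some offline solver achieves the factor-$8$ reduction of Theorem 2.4 with $W$ queries. Apply Lemma B.1 to the class with parameters $(\ell_1/9,\ell_2,L/9,\sigma)$, and compare with Theorem 3 as $\varepsilon\to0$. This gives $W=\Omega(n\sqrt{\lambda_n/\sigma})$.

*Remark* 7.7. The logarithmic cutoffs make the dimension of our instances exponentially large. We make no claim about low dimension.

## 8 Online Lower Bound

We now need components with bounded gradient variance. A standard way to get this is to multiply the noise by a gate that is active only at the frontier [7]. Here that would destroy the imbalance between upper and lower curvature. Instead, we let the gate translate the argument of a convex Lipschitz function.

### 8.1 The Template

Fix $b_1,b_2\ge1$ with $b_1b_2=n$, and put $b=\min\{b_1,b_2\}$. Let $\varsigma=1$ if $b_1\ge b_2$, and $\varsigma=-1$ otherwise.

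Use one block with hidden vectors $u_{j,i}$ for $j\in[T]$ and $i\in[n]$. Write $\xi_{j,i}=\sqrt n\langle u_{j,i},x\rangle$. We call $(\xi_{j,i})_i$ *layer $j$*, and $\xi^i=(\xi_{j,i})_j$ *column $i$*. With $\hat\partial_{j,i}=n\,\partial/\partial\xi_{j,i}$, every function $g$ of $\xi$ satisfies $\|\nabla g\|^2=\frac1n\sum_{j,i}(\hat\partial_{j,i}g)^2$.

Fix four smooth scalar functions:

- $\phi\ge4$, with $\phi(t)=t^2$ for large $|t|$. It is nonincreasing on $(-\infty,3]$ and constant on $[-\frac12,\frac12]$. Also $\phi'\le-1$ on $(-\infty,-1]\cup[1,2]$, and $\phi'\ge1$ on $[4,\infty)$.
- $w:\mathbb R\to[0,3]$, nondecreasing, with $w'\ge1$ on $[-1,1]$ and $w'=0$ outside $(-2,2)$.
- $\vartheta$, compactly supported, with $\vartheta(t)=t$ on $[-1,1]$.
- $\varrho(t)=\int_{-\infty}^tS(u-4)\,du$.

Define the progress of each layer and the gates by $\pi_0=1$ and

$$\pi_j=\frac1n\sum_iS(\xi_{j,i}-1),\qquad\Gamma_j=6\,S(4\pi_{j-1}-2)\,S\Big(1-\sum_{l\ge j}S(4\pi_l-1)\Big).$$

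For $\zeta\in\mathbb R^T$, let $H(\zeta)=\big(1+\sum_j\varrho(\zeta_j)^2\big)^{1/2}$. This function is convex and does not vary with $\zeta_j$ while $\zeta_j\le4$. Its first three derivatives have norm at most $C$, because the same holds for $\sqrt{1+\|\cdot\|^2}$ and for the coordinatewise map $\varrho$.

With $v^i_j=S(\Gamma_j)\vartheta(\xi_{j,i})$, put

$$r_i=\varsigma b\,H\big(\Gamma-\varsigma\xi^i/b\big),\qquad\tilde r_i=\varsigma b\,H\big(\Gamma-\varsigma(\xi^i-v^i)/b\big),$$

$$U=\frac1n\sum_{j,i}\Big(\phi(\xi_{j,i})-S(8\pi_j-1)\,w(\xi_{j,i})\Big).$$

For a small universal constant $\beta>0$, the template is

$$f_i=U+\beta r_i-\frac\beta n\sum_k\tilde r_k,\qquad f=U+\beta E,\qquad E:=\frac1n\sum_i(r_i-\tilde r_i).$$

### 8.2 Smoothness and Variance

**Lemma 8.1.** *We have $|E|,\|\nabla E\|,\|\nabla^2E\|\le C$. The average $f$ is $(C,C)$-smooth, each $f_i$ is $(Cb_1,Cb_2)$-smooth, and $\|\nabla f_i-\nabla f\|\le C\sqrt n$.*

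*Proof.* Each $\pi_j$ and each layer average of $w$ has gradient and Hessian bounded by $C$. The layers are orthogonal, so $\|\nabla^2U\|\le C$.

If $\Gamma_j>0$, then $\pi_{j-1}>\frac12$ and $\pi_l<\frac12$ for all $l\ge j$. So at most one gate is positive. Where a gate is zero, all its derivatives vanish too. The sum $\sum_{l\ge j}S(4\pi_l-1)$ is nonnegative and has Hessian at most $C$, so its gradient is at most $C$ wherever its value is at most $1$. It follows that $\|\Gamma\|\le6$, and that the map $x\mapsto\Gamma$ has first and second derivatives bounded by $C$.

Next,

$$r_i-\tilde r_i=-\int_0^1\big\langle\nabla H\big(\Gamma-\varsigma(\xi^i-uv^i)/b\big),\,v^i\big\rangle\,du .$$

We have $\|v^i\|\le C$ and $b\ge1$. So this expression and its first two derivatives with respect to $(\Gamma,\xi^i)$ are bounded by $C$. Along a unit direction in $x$, let $\dot\xi^i$ denote the derivative of column $i$. Then $\frac1n\sum_i\|\dot\xi^i\|^2\le1$. The chain rule and averaging over $i$ give the bounds on $E$, and hence the smoothness of $f$.

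Along the same direction, convexity of $H$ gives

$$-Cb\le\varsigma\ddot r_i\le C\big(b+\|\dot\xi^i\|^2/b\big),\qquad|\dot r_i|\le C\big(b+\|\dot\xi^i\|\big).$$

Now $\|\dot\xi^i\|^2\le n$, $b\le\sqrt n$ and $n/b=\max\{b_1,b_2\}$. So $r_i$ is $(Cb_1,Cb_2)$-smooth and $C\sqrt n$-Lipschitz. The average $\frac1n\sum_kr_k$ has Hessian norm at most $Cb$. The remaining claims follow from $f_i=f+\beta(r_i-\frac1n\sum_kr_k)$. □

### 8.3 Analysis for the Whole Chain

**Lemma 8.2.** *For $T\ge2$, the template is $(\lfloor n(T-1)/8\rfloor,\,c)$-hard, and $f(0)\le CT$.*

*Proof.* We first note that

$$\text{none of }\pi,\ \Gamma,\ \tilde r_1,\dots,\tilde r_n\text{ changes as an entry }\xi_{j,i}\text{ varies in }(-1,1).\tag{8.1}$$

This is clear for $\pi$ and $\Gamma$. The $j$-th argument of $H$ in $\tilde r_i$ equals $\Gamma_j$ if $\Gamma_j\ge1$, and stays below $2$ otherwise. This proves (8.1).

For (H1), take $\tau=1/(2\sqrt n)$. Maintain $(J,I)$ as in Lemma 7.4, now advancing when $|I|>n/8$. The discovered entries are the layers before $J$ and the entries $(J,i)$ with $i\in I$.

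Suppose all other entries satisfy $|\xi|<\frac12$. Then $\pi_j\le\frac18$ for $j\ge J$, so $U$ does not depend on them. By (8.1), neither does any $\tilde r_k$. Also $\Gamma_j=0$ for $j>J$, so the only undiscovered entry that can affect $r_i$ is $\xi_{J,i}$. This proves (H1). At the end $J\le T$, and so $\pi_T\le\frac18$.

For (H2), if $\|\nabla U\|^2\ge\frac18$, then $\|\nabla f\|\ge\frac14$ for small $\beta$. Otherwise, call an entry *steep* if $|\hat\partial_{j,i}U|\ge1$. Fewer than $n/8$ entries are steep. We have

$$\hat\partial_{j,i}U=\phi'(\xi_{j,i})-S(8\pi_j-1)\,w'(\xi_{j,i})-8S'(8\pi_j-1)\,S'(\xi_{j,i}-1)\cdot\frac1n\sum_kw(\xi_{j,k}).\tag{8.2}$$

All three terms are nonpositive for $\xi_{j,i}\le3$, and the last two vanish for $|\xi_{j,i}|\ge2$. So an entry is steep if it lies in $(-\infty,-1]\cup[1,2]\cup[4,\infty)$. It is also steep if it is at most $2$ and its layer has $\pi_j\ge\frac14$.

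Let $j-1\in\{0,\dots,T-1\}$ be the last index with $\pi_{j-1}\ge\frac14$. Counting steep entries shows that $\pi_{j-1}\ge\frac78$. Hence $\Gamma_j=6$, and the other gates vanish.

More than $7n/8$ columns contain no steep entry, and fewer than $n/4$ columns have $\xi_{j,i}\ge2$. So at least $n/2$ columns have $|\xi_{j,i}|<1$ and all their entries in $(-1,4)$. For such a column, the argument of $H$ in $r_i$ has its $j$-th coordinate in $[5,7]$ and all others at most $4$. At that point $\partial_jH\ge c$. By (8.1) and (8.2),

$$\hat\partial_{j,i}f=\hat\partial_{j,i}U-\beta\,\partial_jH\le-c\beta .$$

Summing over these columns gives $\|\nabla f\|\ge c\beta$.

Finally, $U\ge T$ and $|E|\le C$, so $f\ge0$ for small $\beta$. Clearly $f(0)\le CT$. Put $\rho^2=\frac1n\sum_{j,i}\xi_{j,i}^2$. Then (8.2) and Lemma 8.1 give $\langle\nabla f,x\rangle\ge2\rho^2-CT-C\rho\ge-CT$, which proves (H3). □

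### 8.4 Final Theorem

> **Theorem 4.** *If $\varepsilon^2\le c\mu_m\Delta$, the optimal online gradient complexity is $\Omega\big((m\mu_m+\sqrt{L\mu_m})\Delta/\varepsilon^2\big)$, even for $\psi\equiv0$ and with unlimited reuse of samples.*

*Proof.* Write $\mu=\mu_m$. Theorem 3 with $n=1$ and $(\ell_1,\ell_2)=(L,\sigma)$ gives a noiseless instance that needs $\Omega(\sqrt{L\mu}\,\Delta/\varepsilon^2)$ queries. This also covers the first term when $m\le C$.

Otherwise, put $n=\lfloor c\mathcal V/\varepsilon^2\rfloor=\Theta(m)$. We have $\mu\le\min\{\ell_1,\ell_2\}$. We also have $\mu\le2\sqrt{\ell_1\ell_2/m}$: use $\mu\le\lambda_m$ if $\ell_2\ge\ell_1/m$, and $\mu\le\ell_2$ otherwise. So there are $b_k\in[1,2\ell_k/\mu]$ with $b_1b_2=n$.

Apply Lemma 6.3 to the template above with $\kappa=\mu/C$. The instance has the required smoothness, variance at most $Cn\varepsilon^2\le\mathcal V$, and initial gap at most $CT\varepsilon^2/\mu$. Choose $T=\Theta(\mu\Delta/\varepsilon^2)$ so that the gap is at most $\Delta$. An offline algorithm can simulate uniform sampling from $[n]$, so every online algorithm needs $\Omega(nT)=\Omega(m\mu\Delta/\varepsilon^2)$ queries. □

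# APPENDIX

## A Other Related Works

Spreading a hidden direction weakly over all components is the central idea of [21]. Our key penalty is a deterministic variant of it that is compatible with convexity and with unequal curvatures. Concealing information under a maximum goes back to Nemirovski and Yudin [18].

Zhou and Gu [24] also prove $\Omega(\min\{n^{3/4}\sqrt{L\sigma},\sqrt nL\}\Delta/\varepsilon^2)$ for linear-span algorithms under *average* smoothness. That class allows components whose curvature is $\sqrt n$ times larger. Han, Xie and Zhang [15] prove related bounds for proximal oracles, and Q. Zhou [25] treats local minima under average smoothness. The recent preprint [26] studies minibatch proximal methods for smooth, weakly convex components. It records the optimal finite-sum rate in the range $\sigma\lesssim L/n$.

## B From Convex Solvers to Stationary Points

We combine the repeated regularization of [6, 9, 1] with the recursive regularization of [5, 13].

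A *$(\sigma',\delta)$-call* takes a point $x$ and a function $P=F+q$. Here $q$ is an isotropic quadratic with curvature in $[2\sigma,8L]$, and $f+q$ is $\sigma'$-strongly convex. The call returns $y$ with

$$\mathbb E[P(y)-P^*]\le\tfrac18(P(x)-P^*)+\frac{\delta^2}{2\sigma'} .$$

**Lemma B.1.** *Let $\sigma\le L$ and $J=\lceil\log_2(2L/\sigma)\rceil$. One can achieve $\mathbb E\|\mathcal G_{1/L}\|^2\le C\varepsilon^2$ using $\lceil\sigma\Delta/\varepsilon^2\rceil$ calls with parameters $(\sigma,\varepsilon)$, followed by one $(2^j\sigma,\delta_j)$-call for each $j\in[J]$, where $\delta_j\ge\varepsilon/J$.*

*Proof.* First, obtain $x_{k+1}$ from $x_k$ by a call on $P^{(k)}=F+\sigma\|\cdot-x_k\|^2$. Conditional on $x_k$,

$$\mathbb EF(x_{k+1})\le F(x_k)-\tfrac78\big(P^{(k)}(x_k)-\min P^{(k)}\big)+\frac{\varepsilon^2}{2\sigma}.$$

Choose $k$ uniformly among these calls, and set $y_0=x_k$ and $P_0=P^{(k)}$. Summing the inequality gives $\mathbb E[P_0(y_0)-P_0^*]\le2\varepsilon^2/\sigma$.

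Now put $\sigma_j=2^j\sigma$ and $\delta_j^2=\max\{2^{1-j},J^{-2}\}\varepsilon^2$. Obtain $y_j$ from $y_{j-1}$ by a call on $P_j=P_{j-1}+\frac{\sigma_j}2\|\cdot-y_{j-1}\|^2$. Since $P_j(y_{j-1})=P_{j-1}(y_{j-1})$ and $P_j^*\ge P_{j-1}^*$, induction gives

$$\mathbb E[P_j(y_{j-1})-P_j^*]\le4\delta_j^2/\sigma_j,\qquad\mathbb E[P_j(y_j)-P_j^*]\le\delta_j^2/\sigma_j .$$

By strong convexity, $y_j-y_{j-1}$ has root-mean-square norm at most $C\delta_j/\sigma_j$. Summing a geometric series gives the same bound for $y_J-y_{j-1}$. So the gradient of $P_J-F$ at $y_J$ has root-mean-square norm at most $C\sum_j\delta_j\le C\varepsilon$.

The smooth part of $P_J$ is $9L$-smooth. Its gradient mapping at $y_J$ with step $1/(9L)$ therefore has mean square at most $18L\delta_J^2/\sigma_J\le C\varepsilon^2$. By nonexpansiveness, the gradient mappings of $F$ and $P_J$ differ by at most $\|\nabla(P_J-F)(y_J)\|$. Return $y_J$. □

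*Proof of Theorem 2.* Apply Lemma B.1 with $\varepsilon/C$ in place of $\varepsilon$.

Online, (2.1) implements a call with $O(\sqrt{L/\sigma'}+\mathcal V/\delta^2)$ queries. Summing over the calls gives the stated bound.

Offline, every subproblem is $\sigma$-strongly convex, with a $9L$-smooth average and $(9\ell_1,9\ell_2)$-smooth components. If $\lambda_n=L$, use Theorem 2.4(c). Otherwise $\ell_2<n\ell_1$, so $\sqrt{n\ell_2}\le n^{3/4}(\ell_1\ell_2)^{1/4}$. In that case use part (b) if $\ell_2=\sigma$, and part (a) if not. Each call costs $\widetilde O(n\sqrt{\lambda_n/\sigma})$, with no logarithms in the listed cases. □

## References

[1] Z. Allen-Zhu. Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter. ICML 2017; arXiv version 5.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC 2017.

[3] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML 2018.

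[4] Z. Allen-Zhu. Natasha 2: Faster non-convex optimization than SGD. NeurIPS 2018.

[5] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS 2018.

[6] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC 2017.

[7] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[8] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.

[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points, Parts I and II. *Math. Program.*, 2020 and 2021.

[11] L. Condat, P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737.

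[12] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.

[13] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT 2019.

[14] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM J. Optim.*, 2012.

[15] Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 2024.

[16] G. Lan, Y. Yang. Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization. *SIAM J. Optim.*, 2019.

[17] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML 2021.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

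[19] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

[20] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML 2017.

[21] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[22] Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. NeurIPS 2019.

[23] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[24] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML 2019; arXiv:1901.11224.

[25] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

[26] Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization. arXiv:2612.46078.
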